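# Estimating Free Energy Differences Optimally from the States that Trajectories Visit

Claude

*Autonomous unpublished manuscript*

**Abstract.** Virtual escorting, introduced by Lee and Jarzynski, extracts from unmodified Langevin trajectories many work-like quantities that satisfy $\langle e^{-W/T}\rangle=e^{-\Delta F/T}$. The best of them has a dissipation and a variance fixed by the distance of the final state from equilibrium. We show that these limits, when finite and nonzero, can always be lowered, and we determine exactly how far. We enlarge the family of work-like quantities by reading the target energy at many times along each trajectory. The new limits follow from the old ones on replacing the probability of *ending* in a set by the probability of *visiting* it. No quantity that obeys the fluctuation theorem and probes the target only along the trajectory does better. Fluctuations can be made arbitrarily small if and only if every compact set is visited with probability at least its equilibrium weight. With two readouts, they vanish exactly after relaxation for two uniform mixing times.

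***Introduction—***When a system at temperature $T$ is driven from an equilibrium state $A$ toward a state $B$, the work $W$ satisfies [1]

$$\langle e^{-W/T}\rangle=e^{-\Delta F/T},\tag{1}$$

where $\Delta F=F_B-F_A$ and $k_B=1$. Rare trajectories often dominate this average, which makes it hard to estimate. Escorting [2] addresses the problem by changing the dynamics.

Lee and Jarzynski [3] showed that one can instead keep the trajectories and change the definition of work. Their optimal definition has zero variance precisely when the process ends in equilibrium. The same endpoint limit is known for optimal backward kernels in importance sampling [4]. Carbone [5] recently used it to bound escorted estimates in metastable systems, and overcame that bound by adding jumps to the dynamics.

Here we find the best that can be done with the trajectories as given. Theorem 1 extends the identity and the dissipation formula of Ref. [3] to a larger family. Theorem 2, our main result, computes the optimum of this family and shows that it is also the optimum among all exact estimators that probe the target only along the trajectory. Theorem 3 gives exactly zero variance in finite time, while the system is still out of equilibrium.

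Several earlier ideas enter the construction. Pooling time slices with position-dependent weights goes back to Hummer and Szabo [6]. It was developed by Oberhofer and Dellago [7] and by Minh and Chodera [8], who used the physical work and suggested looking for weights that account for lag. Averages over deterministic orbits reach zero variance if the flow itself is designed for that purpose [9]. Exact sampling by stopping a Markov chain was studied by Lovász and Winkler [10], and Korolev *et al.* [11] learn stopping rules together with backward kernels. The mathematical models for Theorem 2 are Artstein's criterion for selecting a point from a random set [12] and the least favorable distributions of Huber and Strassen [13]. Our proofs use neither theorem.

***Background—***The state $x$ lies in $\mathbb R^d$ or in a periodic box, and evolves for $0\le t\le\tau$ under

$$\dot x_t=b(x_t,t)+\sqrt{2D}\,\xi(t),\qquad b=-\mu\nabla U,\qquad x_0\sim\pi_A .\tag{2}$$

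Here $\xi$ is unit white noise, $D=\mu T$, and $\pi_i=e^{(F_i-U_i)/T}$ for $i=A,B$. All potentials and fields are smooth, apart from finitely many jumps in time, which may occur at $0$ and $\tau$. We assume that Eq. (2) does not explode from any starting point. We write $P$ for the law of the trajectory, $\rho_t$ for the density of $x_t$, and $\pi_B(K)$ for $\int_K\pi_B$. Underdamped dynamics are treated in SI-H.

For any work-like quantity $W$, set

$$Y=e^{-(W-\Delta F)/T},\qquad W^{\rm diss}=\langle W\rangle-\Delta F=-T\langle\ln Y\rangle .$$

Equation (1) says that $\langle Y\rangle=1$. By the variance of an estimator we mean ${\rm Var}\,Y$.

Given a model $v(x,t)$ of $\nabla\ln\rho_t$, put $u=b-Dv$. The work of Ref. [3] is

$$W=U_B(x_\tau)-U_A(x_0)+T\int_0^\tau dt\,[(\dot x_t-u)\circ v-\nabla\cdot u],\tag{3}$$

with $\circ$ the Stratonovich product. The main result of that paper is that Eq. (3) satisfies Eq. (1), with

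$$W^{\rm diss}=T\,\mathcal D_{\rm KL}[\rho_\tau\|\pi_B]+DT\int_0^\tau dt\,\langle|v-\nabla\ln\rho_t|^2\rangle .\tag{4}$$

The optimal field $v=\nabla\ln\rho_t$ gives $Y_0=\pi_B(x_\tau)/\rho_\tau(x_\tau)$. Its dissipation and variance are

$$\mathcal W_0=T\,\mathcal D_{\rm KL}[\rho_\tau\|\pi_B],\qquad \mathcal V_0=\int\pi_B^2/\rho_\tau-1 .$$

***Free energy estimation with many readouts—***A *readout* $k$ consists of a time $s=s_k\in[0,\tau]$, a field $v$ on $[0,s]$, and a field $w$ on $[s,\tau]$. Its work is

$$\begin{aligned}W_k={}&U_B(x_s)-U_A(x_0)+T\int_0^s dt\,[(\dot x_t-u)\circ v-\nabla\cdot u]\\&+T\int_s^\tau dt\,[D|w|^2-w\cdot(\dot x_t-b)],\end{aligned}\tag{5}$$

where $u=b-Dv$ and the last product is of Itô type.

Each readout defines a virtual path through a point $y$ at time $s$. This path diffuses forward in time with drift $b+2Dw$ and, independently, backward in time with drift $2Dv-b$. We call the readout *admissible* if, for almost every $y$, the virtual path does not explode. This is automatic in a periodic box.

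A parameter set $\theta$ consists of a measurable family of admissible readouts, indexed by a $\sigma$-finite measure $\ell(dk)$, and weights $a(k|x)\ge0$ with $\int\ell(dk)\,a(k|x)=1$ for all $x$. We define

$$e^{-W_\theta/T}=\int\ell(dk)\,a(k|x_{s_k})\,e^{-W_k/T}.\tag{6}$$

Evaluating Eq. (6) requires neither new trajectories nor knowledge of $\Delta F$. A single readout at $s=\tau$ gives Eq. (3). The choice $v=b/D$, $w=0$ gives the time-slice estimators of Ref. [8].

To describe good parameters, imagine choosing one readout for each trajectory, with a probability density $m(k)$ relative to $\ell$. This *selection rule* may depend on the whole trajectory. Let $\nu$ be the density of the selected point $x_{s_k}$, assumed positive. We call $\theta^\star$ *perfect* for $m$ if

$$a^\star(k|x_{s_k})\,e^{-(W_k^\star-\Delta F)/T}=m(k)\,\frac{\pi_B(x_{s_k})}{\nu(x_{s_k})}\tag{7}$$

for almost every trajectory and readout. In that case $Y_{\theta^\star}$ is the average of $\pi_B/\nu$ over the selected point. In SI-B we construct perfect parameters for selecting the time $s$ with probability proportional to $g(x_s)$, for any smooth $g$ bounded between positive constants.

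**Theorem 1.** *Every $W_\theta$ satisfies Eq. (1). If $\theta^\star$ is perfect for $m$, and has the same $\ell$ and $s_k$ as $\theta$, then*

$$\begin{aligned}\frac{W_\theta^{\rm diss}}T+\langle\mathcal D_{\rm KL}[m\|m_\theta]\rangle={}&\mathcal D_{\rm KL}[\nu\|\pi_B]+\int dy\,\nu(y)\,\mathcal D_{\rm KL}[a^\star(\cdot|y)\|a(\cdot|y)]\\&+D\Big\langle\int_0^{s_k}|v-v^\star|^2dt+\int_{s_k}^\tau|w-w^\star|^2dt\Big\rangle_m .\end{aligned}\tag{8}$$

*Here $m_\theta(k)\propto a(k|x_{s_k})e^{-W_k/T}$, and $\langle\cdot\rangle_m$ also averages over $k\sim m$.*

The proof is in SI-A. With one readout at $\tau$, Eq. (8) reduces to Eq. (4). In general, the final density $\rho_\tau$ is replaced by a density $\nu$ that we can shape in post-processing.

***Optimal estimators—***A selected point can lie in a set only if the trajectory visits that set. For compact $K$ and $\gamma>0$, define

$$H(K)=P(x_t\in K\text{ for some }t\in[0,\tau]),\qquad \mathcal E(\gamma)=\sup_K\,[\pi_B(K)-\gamma H(K)].\tag{9}$$

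With $z_+=\max(z,0)$, put

$$\mathcal W_{\min}=T\int_0^\infty\frac{\mathcal E(\gamma)-(1-\gamma)_+}{\gamma^2}\,d\gamma,\qquad \mathcal V_{\min}=2\int_0^\infty[\mathcal E(\gamma)-(1-\gamma)_+]\,d\gamma .\tag{10}$$

If $H(K)$ is replaced by $\rho_\tau(K)$, these formulas return $\mathcal W_0$ and $\mathcal V_0$ (SI-C).

We compare Eq. (6) with arbitrary rules that assign a work value to a trajectory and a target potential. Such an estimator is *local* if its value is unchanged when the target is modified on a closed set that the trajectory avoids. It is *exact* if it satisfies Eq. (1), with the corresponding $\Delta F$, for every target $U_B+\chi$ with $\chi\ge0$ smooth and compactly supported. Its form is otherwise unrestricted, and it may be tuned with full knowledge of the original problem. Every $W_\theta$ is exact and local.

**Theorem 2.**

*(a) Every exact local estimator satisfies*

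$$\langle(Y-\gamma)_+\rangle\ge\mathcal E(\gamma)\quad\text{for all }\gamma>0,\tag{11}$$

*and hence $W^{\rm diss}\ge\mathcal W_{\min}$ and ${\rm Var}\,Y\ge\mathcal V_{\min}$.*

*(b) There is a sequence $\theta_n$ with $\langle(Y_{\theta_n}-\gamma)_+\rangle\to\mathcal E(\gamma)$ for every $\gamma>0$. Moreover,*

$$\inf_\theta W_\theta^{\rm diss}=\mathcal W_{\min}\ \text{ if }\mathcal W_0<\infty,\qquad \inf_\theta{\rm Var}\,Y_\theta=\mathcal V_{\min}\ \text{ if }\mathcal V_0<\infty .\tag{12}$$

*Both finiteness conditions always hold in a periodic box.*

*(c) If $0<\mathcal W_0<\infty$, then $\mathcal W_{\min}<\mathcal W_0$. If $0<\mathcal V_0<\infty$, then $\mathcal V_{\min}<\mathcal V_0$.*

*(d) Each of the statements $\mathcal W_{\min}=0$, $\mathcal V_{\min}=0$ and $\inf_\theta\langle|Y_\theta-1|\rangle=0$ is equivalent to*

$$H(K)\ge\pi_B(K)\quad\text{for all compact }K.\tag{13}$$

The proof occupies SI-C to SI-E. The zero-variance condition of Ref. [3], $\rho_\tau=\pi_B$, is Eq. (13) with $\rho_\tau$ in place of $H$. The nearly optimal rules select, on each trajectory, points where $\pi_B/\nu$ is close to its largest value. Because $\nu$ depends on the rule, we obtain them as fixed points.

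The function $\mathcal E$ also governs the number $N$ of trajectories needed, even if bias or negative weights are allowed. For ordinary importance sampling, results of this type are due to Chatterjee and Diaconis [14] and to Block and Shetty [15].

**Corollary** (SI-G). *Let $0<\epsilon<1$.*

*(a) If $\mathcal E(\gamma)\le\epsilon$, there is a $\theta$ for which the mean $\bar Y$ over $N\ge\gamma/\epsilon^2$ independent trajectories satisfies $\langle|\bar Y-1|\rangle\le5\epsilon$.*

*(b) If $\mathcal E(\gamma)>\epsilon$ and $N\le\gamma/3$, there is a second target $U_B+\chi$ with the following property. Any procedure that is local with respect to the $N$ trajectories misestimates $\Delta F$ by more than $T\epsilon/2$, with probability at least $1/3$, for one of the two targets.*

Suppose now that the protocol ends with a relaxation stage. Let $p_t(x,y)$ be the transition density in the fixed potential $U_B$, and let $t_*$ be a uniform mixing time:

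$$\sup_{x,y}\,|p_{t_*}(x,y)/\pi_B(y)-1|\le1/3 .\tag{14}$$

Such a time exists for every $U_B$ in a periodic box.

**Theorem 3.** *Let $U=U_B$ on $[\tau-2t_*,\tau]$, with any protocol before that, and put $s=\tau-t_*$. There are admissible readouts at $s$ and $\tau$, with $w=0$ and a common gradient field $v$, and a smooth weight $0<a<1$, such that*

$$a(x_s)\,e^{-W_1/T}+[1-a(x_\tau)]\,e^{-W_2/T}=e^{-\Delta F/T}\tag{15}$$

*for almost every trajectory.*

Here $W_1$ and $W_2$ are simply Eq. (3), evaluated up to times $s$ and $\tau$. Explicit formulas for $a$ and $v$ are given in SI-F.

***Quartic model—***The quartic example of Ref. [3] ends with relaxation in $U_B=x^4$. For this potential, $p_t(x,y)/\pi_B(y)$ is bounded for every $t>0$ [16]. The relaxation semigroup on $L^2(\pi_B)$ is therefore compact, with a spectral gap, and the ratio tends to one uniformly. Thus $t_*$ is finite, and Theorem 3 gives zero variance after a finite relaxation stage.

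Equation (3) cannot achieve this. The semigroup is self-adjoint, hence injective, so $\mathcal V_0>0$ at every finite $\tau$ unless the system was already in equilibrium when the relaxation began.

***Harmonic model—***The other example of Ref. [3] has $U=k(t)x^2/2$, with the spring constant decreasing from $k_i$ to $k_f$. The trajectory is a centered Gaussian process whose largest variance on $[0,\tau]$ is some $\sigma^2<T/k_f$. The Borell–TIS inequality [17] gives $P(\max_t x_t\ge z)\le e^{-(z-M)^2/2\sigma^2}$ for $z>M=\langle\max_t x_t\rangle$.

Equation (13) therefore fails for $K=[z,z+1]$ with $z$ large. Here the dissipation $\mathcal W_0$ can be strictly lowered, but no exact local estimator has zero variance at any finite $\tau$.

***Ring model—***The gain over Eq. (4) can be arbitrarily large. On a ring of unit length, let $U_B=0$ and let $\pi_A$ be arbitrary. Drag a trap once around the ring and then remove it, using $b(x,t)=b_0(x-t/\tau)$ with

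$$b_0=D(\ln\pi_A)'+\frac1\tau\Big(1-\frac{1/\pi_A}{\int1/\pi_A}\Big).$$

Since $\int b_0=0$, this force derives from a periodic potential. Substitution in the Fokker–Planck equation gives $\rho_t(x)=\pi_A(x-t/\tau)$. Wherever the process is stopped, Eq. (3) dissipates at least $T\mathcal D_{\rm KL}[\pi_A\|\pi_B]$, which diverges as $\pi_A$ narrows. Selecting a uniformly random time gives $\nu=\pi_B$, so the perfect parameters for $g=1$ yield $W_\theta=\Delta F$ almost surely.

***Discussion—***For given dynamics, the limit on post-processing is set by which states the trajectories visit. Going below Eq. (10) requires changing the dynamics [2,5], evaluating the target at unvisited points, as targeted perturbation does [18], or giving up exactness or positivity, as signed control variates do [19]. The Corollary still applies to the last option.

The average $\langle W_\theta\rangle$ differs from the dissipation by a constant, so it can serve as a training loss. Equation (1) then holds on fresh trajectories, whatever the quality of the training. Like Eq. (4), our optimality results concern ideal fields in continuous time. We have not bounded the cost of learning these fields or the error from discretization. Nor do we claim that the infima in Eq. (12) are always attained.

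## SI-A. Derivation of Theorem 1

Let $P_0$ be the $\sigma$-finite law of free diffusion ($b=0$), with $x_0$ distributed by Lebesgue measure. It is stationary and invariant under time reversal.

We use two standard forms of Girsanov's theorem. First, the law of a diffusion with smooth drift $c$, restricted to paths that do not explode, has density

$$\mathcal G_c=\exp\int dt\,\Big[\frac{c\circ\dot x_t}{2D}-\frac{\nabla\cdot c}2-\frac{|c|^2}{4D}\Big]$$

relative to free diffusion from the same point. In particular, $dP/dP_0=\pi_A(x_0)\,\mathcal G_b>0$. Second, two nonexploding diffusions with drifts $c,c'$ and a common starting point have relative entropy $\langle\int|c-c'|^2dt\rangle_c/4D$, possibly infinite [20].

Write the two integral terms of Eq. (5) as $-T\ln\Lambda$ and $-T\ln\Gamma$. Then

$$e^{-(W_k-\Delta F)/T}=\pi_B(x_s)L_k,\qquad L_k=\Lambda\Gamma/\pi_A(x_0).$$

On $[s,\tau]$ we have $\mathcal G_b\Gamma=\mathcal G_{b+2Dw}$. On $[0,s]$, substituting $u=b-Dv$ and setting $c=b-2Dv$ gives

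$$\mathcal G_b\Lambda=\exp\int_0^s dt\,\Big[\frac{c\circ\dot x_t}{2D}+\frac{\nabla\cdot c}2-\frac{|c|^2}{4D}\Big].$$

A Stratonovich integral changes sign under time reversal, so this is $\mathcal G_{-c}$ evaluated on the reversed path. Under $P_0$, the point $x_s$ has Lebesgue distribution, and the two halves of the path are independent free diffusions from it. Therefore

$$L_k\,P=\int dy\,Q_{k,y},\tag{A1}$$

where $Q_{k,y}$ is the law of the virtual path through $(y,s)$, restricted to nonexploding paths. It follows that a readout is admissible if and only if

$$\langle L_k\,\psi(x_s)\rangle=\int\psi\quad\text{for all measurable }\psi\ge0.\tag{A2}$$

For $w=0$, this is the weighted-density identity used in Refs. [3,6].

Now consider the measure $Q_\theta=a(k|x_{s_k})\,\pi_B(x_{s_k})\,L_k\;P\otimes\ell$ on pairs (trajectory, readout). By Eq. (A1), it is obtained by drawing $y\sim\pi_B$, then $k\sim a(\cdot|y)$, then a path from $Q_{k,y}$. It is thus a probability measure. Its trajectory marginal is $Y_\theta P$, so $\langle Y_\theta\rangle=1$.

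Let $J=m\,P\otimes\ell$. Equation (7) says that $J=(\nu/\pi_B)(x_{s_k})\,Q_{\theta^\star}$. So $J$ is obtained by drawing $y\sim\nu$, then $k\sim a^\star(\cdot|y)$, then a path from $Q^\star_{k,y}$.

Apply the chain rule to $\mathcal D_{\rm KL}[J\|Q_\theta]$ in two orders. Conditioning on the trajectory gives the left side of Eq. (8). Conditioning on $y$ and then on $k$ gives the right side, because the virtual drifts differ by $2D(v-v^\star)$ and $2D(w-w^\star)$. All terms are nonnegative, so the equality holds in $[0,\infty]$. ∎

## SI-B. Construction of perfect parameters

Let $g$ be measurable and bounded between positive constants, and put $I_g=\int_0^\tau g(x_t)\,dt$. Selecting $s$ with density $g(x_s)/I_g$ produces a point whose density $\nu_g$ is defined by

$$\int\psi\,\nu_g=\Big\langle\frac1{I_g}\int_0^\tau ds\,g(x_s)\,\psi(x_s)\Big\rangle .\tag{B1}$$

The factor $1/I_g$ couples the past to the future. The familiar representation $1/I_g=\int_0^\infty e^{-rI_g}dr$ separates them. We therefore take

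$$k=(r,s)\in(0,\infty)\times[0,\tau],\qquad \ell=dr\,ds,\qquad m(r,s)=g(x_s)\,e^{-rI_g}.$$

Assume now that $g$ is smooth, and imagine killing trajectories at rate $rg$. Let $f_r(x,t)$ be the density of survivors. Let $h_r(x,t)$ be the probability of surviving from $(x,t)$ until $\tau$. They solve the Feynman–Kac equations

$$\begin{aligned}\partial_tf_r&=-\nabla\cdot(bf_r)+D\nabla^2f_r-rgf_r,& f_r(\cdot,0)&=\pi_A,\\-\partial_th_r&=b\cdot\nabla h_r+D\nabla^2h_r-rgh_r,& h_r(\cdot,\tau)&=1.\end{aligned}$$

By parabolic regularity, both are smooth between jumps of the protocol. Both are positive, since $\rho_t>0$ and the killing rate is bounded.

Choose $v=\nabla\ln f_r$ and $w=\nabla\ln h_r$. The first equation becomes $\partial_t\ln f_r=-\nabla\cdot u-u\cdot v-rg$. Along a trajectory, the chain rule and Itô's formula give

$$\begin{aligned}d\ln f_r&=v\circ dx-(u\cdot v+\nabla\cdot u+rg)\,dt,\\ d\ln h_r&=w\cdot(dx-b\,dt)+(rg-D|w|^2)\,dt .\end{aligned}$$

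Integrating, we obtain

$$\Lambda=\frac{f_r(x_0,0)}{f_r(x_s,s)}\,e^{-r\int_0^sg},\qquad \Gamma=\frac{e^{-r\int_s^\tau g}}{h_r(x_s,s)},\qquad L_k=\frac{e^{-rI_g}}{(f_rh_r)(x_s,s)} .\tag{B2}$$

By the Markov property, $\langle e^{-rI_g}\psi(x_s)\rangle=\int\psi\,(f_rh_r)(\cdot,s)$. This proves Eq. (A2), so the readouts are admissible. It also gives $\nu_g=g\iint f_rh_r\,dr\,ds$. Hence the weights

$$a^\star(r,s|x)=g(x)\,(f_rh_r)(x,s)/\nu_g(x)$$

are normalized, and Eq. (B2) yields Eq. (7). The same calculation with $r=0$ and $s=\tau$ shows that $Y_0$ comes from an admissible readout.

For any perfect parameter set, Jensen's inequality over $k\sim m$ gives

$$\langle(Y_{\theta^\star}-\gamma)_+\rangle\le\int(\pi_B-\gamma\nu)_+ .\tag{B3}$$

## SI-C. Derivation of Theorem 2(a) and 2(c)

The lower bound combines nonnegativity with unbiasedness, an argument also used in sampling theory [21].

Fix a compact $K$ and a smooth, compactly supported $\chi\ge0$ equal to one on $K$. Let $\Delta F_n$ be the free energy difference for the target $U_B+n\chi$. On trajectories that avoid ${\rm supp}\,\chi$, a local estimator takes the same value for both targets. Exactness for the modified target, together with $e^{-W/T}\ge0$, gives

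$$\langle Y;\ \text{avoid }{\rm supp}\,\chi\rangle\le e^{-(\Delta F_n-\Delta F)/T}=\int\pi_B\,e^{-n\chi/T}.$$

The limit of the right side as $n\to\infty$ is at most $1-\pi_B(K)$. Now shrink ${\rm supp}\,\chi$ to $K$. A trajectory that avoids $K$ stays at positive distance from it, so monotone convergence gives $\langle Y;\text{avoid }K\rangle\le1-\pi_B(K)$. Since $\langle Y\rangle=1$,

$$\langle(Y-\gamma)_+\rangle\ge\langle Y-\gamma;\ \text{visit }K\rangle\ge\pi_B(K)-\gamma H(K).$$

This proves Eq. (11). We held the protocol fixed while changing the target. The argument also applies if the protocol changes with the target inside ${\rm supp}\,\chi$ and the estimator is local in both, because trajectories that avoid this set keep their law.

Let $\Phi$ be convex on $(0,\infty)$, with $\Phi'$ locally absolutely continuous and $\Phi(1)=0$. Taylor's formula and $\langle Y\rangle=1$ give

$$\langle\Phi(Y)\rangle=\int_0^\infty\Phi''(\gamma)\,[\langle(Y-\gamma)_+\rangle-(1-\gamma)_+]\,d\gamma .\tag{C1}$$

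Taking $\Phi(y)=-T\ln y$ and $\Phi(y)=(y-1)^2$ completes part (a). For $Y_0$ we have

$$\mathcal E_0(\gamma):=\langle(Y_0-\gamma)_+\rangle=\sup_K[\pi_B(K)-\gamma\rho_\tau(K)],$$

so Eq. (10) with $\mathcal E_0$ in place of $\mathcal E$ gives $\mathcal W_0$ and $\mathcal V_0$.

Both $\mathcal E$ and $\mathcal E_0$ are 1-Lipschitz, and $(1-\gamma)_+\le\mathcal E\le\mathcal E_0$. For part (c), it therefore suffices to show that $\mathcal E(1)<\mathcal E_0(1)$ when $\rho_\tau\ne\pi_B$.

Put $\zeta=\mathcal E_0(1)>0$. If $\pi_B(K)-H(K)\ge\zeta/2$, then $\pi_B(K)\rho_\tau(K^c)\ge\zeta^2/4$. The pair $(x_0,x_\tau)$ has an almost everywhere positive density, so $\pi_B\otimes\rho_\tau$ is absolutely continuous with respect to its law. Hence there is a $\zeta'>0$, the same for all such $K$, with

$$H(K)-\rho_\tau(K)\ge P(x_0\in K,\ x_\tau\notin K)\ge\zeta' .$$

Thus $\mathcal E(1)\le\max(\zeta/2,\zeta-\zeta')<\zeta$. ∎

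## SI-D. From visits to occupation times

The lower bound counts any visit to a set, however brief, whereas the rules of SI-B respond only to the time spent there. The following lemma connects the two, uniformly over all sets. Write $O_\Omega=\int_0^\tau1_\Omega(x_t)\,dt$.

**Lemma.** *For every $\eta>0$ there is a $\delta>0$ such that every Borel set $\Omega$ contains a compact $K$ with*

$$\pi_B(\Omega\setminus K)\le\eta,\qquad P(O_\Omega\ge\delta)\ge H(K)-\eta .$$

*Proof.* Fix a compact $K_0$ with $\pi_B(K_0^c)\le\eta/2$. The quantity $C=P_0(\text{visit }K_0)$ is finite, because the maximal displacement of free diffusion has Gaussian tails. Since $P\ll P_0$, we can choose $\alpha>0$ such that every event of $P_0$-measure at most $2C\alpha$ has $P$-probability at most $\eta$.

Put $\Omega'=\Omega\cap K_0$. Let $\psi(y)$ be the probability that free diffusion from $y$ spends less than $\delta$ in $\Omega'$ during a time $\tau/2$. By stationarity and the Markov property, for each $s\le\tau/2$,

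$$\int_{\Omega'}\psi=P_0\Big(x_s\in\Omega',\ \int_s^{s+\tau/2}1_{\Omega'}(x_t)\,dt<\delta\Big).$$

On any path, the times $s\le\tau/2$ at which this event occurs have total length at most $\delta$. Indeed, they belong to the last $\delta$ units of time spent in $\Omega'$ before $\tau/2$. There are no such times unless the path visits $K_0$. Integrating over $s$ gives $\int_{\Omega'}\psi\le2C\delta/\tau$, and so

$$\pi_B(\Omega'\cap\{\psi>\alpha\})\le\frac{2C\delta}{\tau\alpha}\max_{K_0}\pi_B .$$

Choose $\delta$ so that the right side is at most $\eta/4$. This choice does not depend on $\Omega$. By inner regularity, there is a compact $K\subset\Omega'\cap\{\psi\le\alpha\}$ with $\pi_B(\Omega\setminus K)\le\eta$.

The strong Markov property at the first entrance to $K$ gives

$$P_0(\text{visit }K\text{ during }[0,\tau/2],\ O_\Omega<\delta)\le C\alpha .$$

Time reversal gives the same bound for $[\tau/2,\tau]$. By the choice of $\alpha$, we conclude that $P(\text{visit }K,\ O_\Omega<\delta)\le\eta$. ∎

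## SI-E. Derivation of Theorem 2(b) and 2(d)

*A fixed point.* We use a damped scaling iteration, of the kind employed in unbalanced optimal transport [22]. Let $[z]_n$ denote $z$ truncated to the interval $[-n^2,n^2]$. Consider the following map on $L^\infty$:

$$\ln g\ \longmapsto\ \Big[\frac n{n+1}\,\ln\frac{\pi_B\,g}{\nu_g}\Big]_n .$$

By Eq. (B1), $\nu_g/g$ depends on $g$ only through the factor $1/I_g$. If $|\ln g-\ln g'|\le c$ almost everywhere, then $|\ln I_g-\ln I_{g'}|\le c$ almost surely, so $\ln(\nu_g/g)$ changes by at most $c$. The map is therefore a contraction with ratio $n/(n+1)$.

Let $g_n$ be its fixed point, and put $\nu_n=\nu_{g_n}$ and $R_n=\pi_B/\nu_n$. The fixed-point equation reads $\ln g_n=[\frac n{n+1}(\ln g_n+\ln R_n)]_n$. Checking the truncated and untruncated cases separately gives

$$\ln g_n=[\,n\ln R_n\,]_n .\tag{E1}$$

*Convergence to the bound.* Define

$$G_n(\gamma)=\int(\pi_B-\gamma\nu_n)_+,\qquad q_n(\gamma)=\gamma\,\nu_n(R_n>\gamma)\in[0,1].$$

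Fix $0<\gamma<\gamma'$ and $\eta>0$, and take $n$ so large that $e^{-n}<\gamma<\gamma'<e^n$. Apply the Lemma to $\Omega=\{R_n>\gamma'\}$.

By Eq. (E1), $g_n\ge\gamma'^{\,n}$ on $\Omega$, while $g_n\le\gamma^n$ where $R_n\le\gamma$. On a trajectory with $O_\Omega\ge\delta$, a point with $R_n\le\gamma$ is thus selected with probability at most $(\tau/\delta)(\gamma/\gamma')^n$. Hence

$$\nu_n(R_n>\gamma)\ge H(K)-\eta-(\tau/\delta)(\gamma/\gamma')^n .$$

We also have $\pi_B(\Omega)\le\eta+\mathcal E(\gamma)+\gamma H(K)$ and $G_n(\gamma')=\pi_B(\Omega)-q_n(\gamma')$. Since $\eta$ is arbitrary and $\delta$ does not depend on $n$, these three relations give

$$G_n(\gamma')\le\mathcal E(\gamma)+q_n(\gamma)-q_n(\gamma')+o(1)\qquad(n\to\infty).$$

Apply this to the consecutive pairs in $\gamma=\gamma_0<\dots<\gamma_M=\gamma+\epsilon$, and average. The $q_n$ terms telescope. As $G_n$ and $\mathcal E$ are nonincreasing,

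$$G_n(\gamma+\epsilon)\le\mathcal E(\gamma)+1/M+o(1).$$

The function $G_n$ is 1-Lipschitz, and $M$ and $\epsilon$ are arbitrary. Therefore $\limsup_nG_n(\gamma)\le\mathcal E(\gamma)$.

*Smoothing.* Mollifying $g_n$ gives smooth functions $g$, with the same bounds, that converge to $g_n$ almost everywhere. Each $x_s$ has a density, so $g(x_s)/I_g\to g_n(x_s)/I_{g_n}$ in $L^1(P\otimes ds)$ by bounded convergence. Hence $\nu_g\to\nu_n$ in $L^1$.

Choose a smooth $g$ whose density $\tilde\nu_n=\nu_g$ is within $1/n$ of $\nu_n$ in $L^1$. Then

$$\limsup_n\int(\pi_B-\gamma\tilde\nu_n)_+\le\mathcal E(\gamma)\quad\text{for all }\gamma>0.\tag{E2}$$

Let $\theta_n$ be the corresponding parameters of SI-B, and write $Y_n=Y_{\theta_n}$ for $n\ge1$. Equations (B3), (E2) and (11) show that $\langle(Y_n-\gamma)_+\rangle\to\mathcal E(\gamma)$.

*Dissipation.* Suppose $\mathcal W_0<\infty$. The mixture $Y=(1-\epsilon)Y_n+\epsilon Y_0$ has the form of Eq. (6), with one extra readout. For $0<c<1$, let $\Phi_c$ equal $-\ln y$ for $y\ge c$, continued by its tangent line for $y<c$. Treating the cases $Y_n\ge c$ and $Y_n<c$ separately, we find

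$$-\ln Y\le-\ln(1-\epsilon)+\Phi_c(Y_n)+\Big(\ln\frac c{\epsilon Y_0}\Big)_+ .$$

Since $\Phi_c''$ is integrable, Eq. (C1) and dominated convergence give $\lim_n\langle\Phi_c(Y_n)\rangle\le\mathcal W_{\min}/T$. The mean of the last term tends to zero as $c\to0$, because $\ln Y_0$ is integrable. Letting $n\to\infty$, then $c\to0$, then $\epsilon\to0$ shows that $\inf_\theta W_\theta^{\rm diss}\le\mathcal W_{\min}$.

*Variance.* Suppose $\mathcal V_0<\infty$. This time we mix the selection rules: use the rule of $\theta_n$ with probability $1-\epsilon$, and otherwise the readout of $Y_0$. The selected point has density $\nu=(1-\epsilon)\tilde\nu_n+\epsilon\rho_\tau$. The weights $(1-\epsilon)gf_rh_r/\nu$ and $\epsilon\rho_\tau/\nu$ are normalized and satisfy Eq. (7). By Eq. (B3),

$$\langle Y^2\rangle=2\int_0^\infty\langle(Y-\gamma)_+\rangle\,d\gamma\le2\int_0^\infty d\gamma\int(\pi_B-\gamma\nu)_+ .$$

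The inner integral is at most $\mathcal E_0(\epsilon\gamma)$, which is integrable in $\gamma$ because $\mathcal V_0<\infty$. By Eq. (E2), its upper limit in $n$ is at most $\mathcal E((1-\epsilon)\gamma)$. The reverse Fatou lemma gives $\limsup_n\langle Y^2\rangle\le(1+\mathcal V_{\min})/(1-\epsilon)$. Letting $\epsilon\to0$, and using part (a), completes part (b).

*Part (d).* Equation (13) states that $\mathcal E(1)=0$. It implies $\pi_B(K)-\gamma H(K)\le(1-\gamma)\pi_B(K)$, hence $\mathcal E(\gamma)=(1-\gamma)_+$ and $\mathcal W_{\min}=\mathcal V_{\min}=0$. Conversely, the integrands in Eq. (10) are continuous and nonnegative, so the vanishing of either integral forces $\mathcal E(1)=0$. Finally, $\langle|Y-1|\rangle=2\langle(Y-1)_+\rangle$, so parts (a) and (b) give $\inf_\theta\langle|Y_\theta-1|\rangle=2\mathcal E(1)$. ∎

## SI-F. Derivation of Theorem 3

Let $(S_t\psi)(x)=\int p_t(x,y)\psi(y)\,dy$ and $S=S_{t_*}$. By detailed balance, relaxation for a time $t$ carries a density $\pi_B\psi$ to $\pi_BS_t\psi$. By Eq. (14), $\|S\psi\|_\infty\le\|\psi\|_\infty/3$ whenever $\int\pi_B\psi=0$.

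At time $s$, the system has already relaxed for a time $t_*$, so $\varphi=\rho_s/\pi_B$ satisfies $|\varphi-1|\le1/3$. Define

$$\Psi=\sum_{j\ge1}S^j(\varphi-1),\qquad a=\tfrac13-\Psi .$$

Then $|\Psi|\le1/6$, so $1/6\le a\le1/2<\varphi$. The relation $\Psi=S(\varphi-1+\Psi)$ shows that $a$ is smooth, and that

$$S(\varphi-a)=\tfrac23+\Psi=1-a .\tag{F1}$$

Set $v=\nabla\ln f$, where

$$f(\cdot,t)=\rho_t\quad(t\le s),\qquad f(\cdot,t)=\pi_B\,S_{t-s}(\varphi-a)\quad(t>s).$$

This is the density that would remain if each trajectory were removed at time $s$ with probability $a(x_s)/\varphi(x_s)$. By Eq. (F1), $f(\cdot,\tau)=(1-a)\pi_B$.

On each of the two time intervals, $f$ is a positive solution of the Fokker–Planck equation. The calculation leading to Eq. (B2), with $r=0$, gives

$$L_1=\frac1{\rho_s(x_s)},\qquad L_2=\frac{1-a(x_s)/\varphi(x_s)}{f(x_\tau,\tau)} .$$

Both satisfy Eq. (A2), so both readouts are admissible. Finally,

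$$Y=(a\pi_B)(x_s)\,L_1+[(1-a)\pi_B](x_\tau)\,L_2=\frac{a(x_s)}{\varphi(x_s)}+1-\frac{a(x_s)}{\varphi(x_s)}=1,$$

which is Eq. (15). ∎

## SI-G. The number of trajectories

(a) By Theorem 2(b), some $\theta$ has $\langle(Y_\theta-\gamma)_+\rangle\le2\epsilon$. Following the truncation argument of Ref. [14], write $Y_\theta=\min(Y_\theta,\gamma)+(Y_\theta-\gamma)_+$. The first term has variance at most $\gamma$. The second has mean absolute deviation at most $4\epsilon$. Hence $\langle|\bar Y-1|\rangle\le\sqrt{\gamma/N}+4\epsilon\le5\epsilon$.

(b) Choose $K$ with $\pi_B(K)-\gamma H(K)>\epsilon$. Then $\pi_B(K)>\epsilon$ and $H(K)<1/\gamma$. As in SI-C, a sufficiently tall bump $\chi$ supported close to $K$ satisfies $H({\rm supp}\,\chi)<1/\gamma$ and $\int\pi_Be^{-\chi/T}<1-\epsilon$. It therefore raises $\Delta F$ by more than $T\epsilon$.

With probability at least $1-N/\gamma\ge2/3$, all $N$ trajectories avoid ${\rm supp}\,\chi$. A local procedure then returns the same answer for both targets, and this answer is wrong by more than $T\epsilon/2$ for at least one of them. The two failure probabilities thus sum to at least $2/3$. ∎

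## SI-H. Extension to underdamped Langevin dynamics

Let $x=(q,p)$, with unit mass, $\dot q=p$ and $\dot p=b+\sqrt{2D}\,\xi$. Here $b$ includes friction, $D$ is the momentum diffusion coefficient, and $U_A,U_B$ include the kinetic energy. In Eqs. (3) and (5), read $\dot x$ as $\dot p$ and $\nabla$ as $\nabla_p$. Theorems 1 and 2 and the Corollary then remain valid. Phase space is unbounded, so the finiteness conditions in Eq. (12) are no longer automatic in a periodic box. The proofs change in three places.

1. The reference law $P_0$ is that of $\dot q=p$, $\dot p=\sqrt{2D}\,\xi$, started from Lebesgue measure. It is stationary and has a positive transition density. Its time reversal is the same process with $\dot q=-p$, and the backward half of each virtual path obeys this reversed relation. Girsanov's theorem acts on $p$ alone, so the algebra of SI-A is unchanged.

2. In SI-B, $\partial_t$ becomes $\partial_t+p\cdot\nabla_q$, both in the Feynman–Kac equations and in the chain rule, so Eq. (B2) is unchanged. Smoothness follows from Hörmander's theorem. Positivity of $\rho_t$ follows from that of $\pi_A$ by the Feynman–Kac formula.

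3. In SI-D, define $\psi$ separately for the forward and the reversed free process. Each obeys the same integral bound. Halve $\delta$, and remove both exceptional sets before choosing $K$.
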